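# A Short Proof of the Hardness Results for General Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of fitting a sample by a two-layer network with $k$ linear threshold units and a Boolean output unit. Kuhlmann proved that this is NP-hard whenever one of the admissible output units depends on all $k\ge2$ inputs, even if $k$ grows linearly with the input dimension. We give a short proof by a direct reduction from SUBSET SUM. The sample is defined by one formula and does not depend on the output unit. Its analysis needs only the pigeonhole principle and the triangle inequality.

We also give a short proof of Kuhlmann's approximation result for the output unit PARITY, and raise the error rate from $1/(384+128k)$ to any value below $1/(64k)$.

## 1 Introduction

A two-layer threshold network cuts its input space by $k$ hyperplanes and lets an output unit label the resulting cells. One may ask for a network that classifies a given sample *correctly*, or for one that does so *approximately optimally*. Both tasks are known to be hard.

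Megiddo [9] shows that separating two point sets by two hyperplanes is NP-complete. Blum and Rivest [2] obtain NP-completeness for two hidden units with output units such as AND and XOR, starting from SET-SPLITTING. Hammer [5] treats multilayer threshold networks. Bartlett and Ben-David [1] and DasGupta and Hammer [3] prove hardness of approximation.

Kuhlmann [8] extends the consistency results to arbitrary nontrivial output units and up to $(n-3)/2$ hidden units in dimension $n$. His is the only proof in this generality that we know of. He reserves two units for the Blum–Rivest construction, using a theorem of Simon [11] on the sensitivity of Boolean functions. The other $k-2$ units are kept busy by points in general position, whose signs are dictated by the output unit. This requires a system of polynomials to produce the points and determinant estimates to control the hyperplanes passing near them.

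We avoid all of these steps. A hyperplane that passes close to two points of a line has nearly the slope of that line, so its weights nearly satisfy one linear equation. Hence collinear points suffice to express the condition "some hidden unit satisfies this equation", and such conditions encode SUBSET SUM directly. Additional input coordinates allow the other hidden units to take whatever values the output unit needs. For PARITY, we replace the case analysis and the L-reduction of [8] by the fact that two vertices of a cube have at most two common neighbours.

Several ingredients come from earlier work. Close pairs with opposite labels are used by Megiddo [9]. Kuhlmann [8] combines them, as we do, with the pigeonhole principle and with one critical vector for each input of the output unit. Munteanu, Omlor and Phillips [10] use such pairs to encode a sum problem by a single halfspace. Yi, Caramanis and Sanghavi [12, Proposition 1] reduce SUBSET SUM to the problem of satisfying each of a list of linear equations by one of two vectors. Lemma 5.1 extends their reduction to more vectors and small errors. In Section 6, the encoding of a hypergraph by unit vectors and one point per edge follows [2].

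Section 2 contains the definitions and Section 3 the theorems. Section 4 translates linear equations into samples, and Section 5 applies this translation to the consistency problem. Section 6, which is independent of Sections 4 and 5, deals with approximation.

## 2 The models, definitions, and preliminary results

Put $\operatorname{sgn}(x)=1$ for $x\ge0$ and $\operatorname{sgn}(x)=-1$ for $x<0$. We write $e^i$ for the $i$-th unit vector and $\mathcal B_k$ for the set of functions $\{-1,1\}^k\to\{-1,1\}$. A function $\phi\in\mathcal B_k$ *depends on input* $j$ if it takes different values on two vectors that differ only in coordinate $j$.

A *network* on $\mathbb R^n$ with $k$ hidden units and output unit $\phi\in\mathcal B_k$ is a function
$$F=\phi(f_1,\dots,f_k),\qquad f_j=\operatorname{sgn}h_j,$$
where each $h_j:\mathbb R^n\to\mathbb R$ is affine. We call $f(v)=(f_1(v),\dots,f_k(v))$ the *pattern* of $v$. A *sample* is a finite sequence of examples $(v,\ell)\in\mathbb Q^n\times\{-1,1\}$. A network $F$ is *consistent* with it if $F(v)=\ell$ for every example.

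Let $\Phi=(\Phi_n)$ be a sequence of sets $\Phi_n\subseteq\mathcal B_{k(n)}$. The class $\mathcal F^{k,\Phi}$ consists, for each $n$, of the networks on $\mathbb R^n$ with output unit in $\Phi_n$. The problem $\mathrm{CONS}(\mathcal F^{k,\Phi})$ asks whether some network of the class is consistent with a given sample. The problem $\mathrm{APPROX}(\mathcal F^{k,\Phi},\epsilon)$ asks for a network of the class whose number of correctly classified examples is at least $1-\epsilon$ times the optimum.

We start from two standard hardness results. The first is used for consistency.

**Theorem 2.1** (Karp [7]; see [4]) *SUBSET SUM is NP-complete: given a positive integer $T$ and $a_1,\dots,a_m\in\{1,\dots,T\}$, decide whether $\sum_{i\in J}a_i=T$ for some $J\subseteq\{1,\dots,m\}$.*

The second is used only for approximation, where [8] uses the inapproximability of MAX CUT. A 2-coloring of a hypergraph *splits* an edge if both colors occur on it. Edges may be repeated.

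**Theorem 2.2** (Håstad [6]) *Let $\delta>0$. Given a hypergraph with four vertices in each edge, it is NP-hard to distinguish the case that some 2-coloring splits all edges from the case that every 2-coloring splits at most a fraction $7/8+\delta$ of them.*

Membership in NP requires access to the output units. We call $\Phi$ *well-behaving* if the members of $\Phi_n$ have descriptions of length polynomial in $n$ that can be recognized and evaluated in polynomial time. This is the notion of [8], where efficient evaluation is used tacitly. A fixed set $\Phi\subseteq\mathcal B_k$ is always well-behaving.

**Lemma 2.3** *If $k(n)$ is polynomially bounded and $\Phi$ is well-behaving, then $\mathrm{CONS}(\mathcal F^{k,\Phi})$ is in NP.*

**Proof** Guess $\phi\in\Phi_n$ and a pattern for each example, and check that $\phi$ maps the patterns to the labels. For each $j$, check by linear programming that some affine function is $\ge0$ where the guessed $j$-th bit is $1$, and $\le-1$ where it is $-1$. By scaling, this holds exactly if a threshold unit produces these bits. •

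## 3 Main results

The following theorems contain Theorems 3.1–3.3 of [8] and are numbered in the same way. The central one is Theorem 3.2.

**Theorem 3.1** *Suppose that for all large $n$ we have $2\le k(n)\le n/2$ and $\Phi_n=\{\phi_n\}$, where $\phi_n$ depends on at least two inputs. Then $\mathrm{CONS}(\mathcal F^{k,\Phi})$ is NP-hard. It is NP-complete if $\Phi$ is well-behaving.*

**Theorem 3.2** *Suppose that for all large $n$ we have $2\le k(n)\le n/2$ and some member of $\Phi_n$ depends on all inputs. Then $\mathrm{CONS}(\mathcal F^{k,\Phi})$ is NP-hard. It is NP-complete if $\Phi$ is well-behaving.*

**Theorem 3.3** *Fix $k\ge2$ and a set $\Phi\subseteq\mathcal B_k$ containing PARITY. Then $\mathrm{APPROX}(\mathcal F^{k,\Phi},\epsilon)$ is NP-hard for every $0\le\epsilon<1/(64k)$, in particular for $\epsilon=1/(384+128k)$.*

Two points left implicit in [8] matter when the architecture varies with $n$. Let $d(n)$ be the number of inputs on which $\phi_n$ depends in Theorem 3.1, and let $d(n)=k(n)$ in Theorem 3.2.

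First, our reduction is many-one whenever $d(n)$ is computable in time polynomial in $n$. The reduction of [8] needs this as well, and must also compute critical vectors of the output unit. Without any computability assumption we obtain a polynomial-time Turing reduction.

Second, [8] states NP-completeness in Theorem 3.1 without a condition on $\Phi$. Some condition is necessary for membership in NP: Section 5 computes $d$ from an oracle for the consistency problem, so that problem is undecidable if $d$ is not computable.

## 4 General technique

Let $L_1,\dots,L_q$ be finite systems of linear equations $u\cdot\xi=c$ in an unknown $\xi\in\mathbb R^m$, with $u\in\mathbb Z^m$ and $c\in\mathbb Z$. Let $n\ge m+q+1$. We say that vectors $g^1,\dots,g^k\in\mathbb R^m$

- *cover* the systems if each system is solved by one of the vectors;
- *nearly cover* the systems if for each single equation $u\cdot\xi=c$ there is a $j$ with $|u\cdot g^j-c|\le1/n$.

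Write the points of $\mathbb R^n$ as $(x,z,y)\in\mathbb R^m\times\mathbb R\times\mathbb R^{n-m-1}$. For each $s$ and each equation $u\cdot\xi=c$ of $L_s$, the sample $S$ contains the points
$$(2nt\,u,\ \ 2nt\,c+\ell,\ \ e^s)\quad\text{with label }\ell,\qquad t=0,\dots,n,\quad \ell=\pm1. \tag{1}$$
Thus each equation contributes $n+1$ oppositely labeled pairs along a line. The sample can be written down in time polynomial in $n$ and the size of the systems.

**Theorem 4.1** *Let $k\le n$.*

*(a) If $k$ vectors cover the systems and $\phi\in\mathcal B_k$ depends on all inputs, then some network with output unit $\phi$ is consistent with $S$.*

*(b) If a network with $k$ hidden units and any output unit is consistent with $S$, then $k$ vectors nearly cover the systems.*

**Proof** (a) For each $s$, choose $o(s)$ such that $g^{o(s)}$ solves $L_s$. For each $j$, choose $b^j\in\{-1,1\}^k$ such that $\phi(b^j)=1$ and negating coordinate $j$ of $b^j$ changes the value to $-1$. Let $R$ exceed $|z-g^j\cdot x|$ for all $j$ and all points of $S$, and define
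$$h_j(x,z,y)=b^j_j\,(z-g^j\cdot x)+R\sum_{s:\,o(s)\ne j}b^{o(s)}_j\,y_s .$$

Consider a point (1), and put $i=o(s)$. Since $u\cdot g^i=c$, we have $h_i=b^i_i\,\ell$ at this point. For $j\ne i$ the term with $R$ dominates, so $f_j=b^i_j$. The pattern is therefore $b^i$ if $\ell=1$, and $b^i$ with coordinate $i$ negated if $\ell=-1$. In both cases the output is $\ell$.

(b) Write $h_j(x,z,y)=w^j\cdot x+\beta_jz+\gamma^j\cdot y+\theta_j$. Put $g^j=-w^j/\beta_j$ if $\beta_j\ne0$, and $g^j=0$ otherwise.

Fix an equation $u\cdot\xi=c$ of $L_s$, and let $p_t=(2nt\,u,\,2nt\,c,\,e^s)$ be the midpoint of its $t$-th pair. The two points of this pair have different labels, so for some $j$ the numbers $h_j(p_t)\pm\beta_j$ have different signs. This implies
$$\beta_j\ne0\qquad\text{and}\qquad |h_j(p_t)|\le|\beta_j|.$$
There are $n+1>k$ pairs, so the same $j$ occurs for two indices $t\ne t'$. Then
$$2|\beta_j|\ \ge\ |h_j(p_t)-h_j(p_{t'})|\ =\ 2n\,|t-t'|\,|\beta_j|\,|c-u\cdot g^j|,$$
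which gives $|u\cdot g^j-c|\le1/n$. •

## 5 NP-completeness

Let $(a,T)$ be an instance of SUBSET SUM with $m$ numbers, and let $r\ge2$. We use the following $q=2m+r-1$ systems:
$$
\begin{array}{ll}
\{\xi_i=0\}\ \text{ and }\ \{\xi_i=a_i\} & \text{for } i=1,\dots,m,\\[2pt]
\{\xi_1=T+j,\ \dots,\ \xi_m=T+j\} & \text{for } j=3,\dots,r,\\[2pt]
\{\xi_1+\dots+\xi_m=T\}. &
\end{array}\tag{2}
$$
Let $n\ge m+q+1=3m+r$.

**Lemma 5.1** *(a) If $(a,T)$ is solvable, then $r$ vectors cover the systems (2).*

*(b) If $k$ vectors nearly cover the systems (2), then $k\ge r$. If moreover $k=r$, then $(a,T)$ is solvable.*

**Proof** (a) For a solution $J$, take $g^1=\sum_{i\in J}a_ie^i$, $g^2=\sum_{i\notin J}a_ie^i$, and $g^j=(T+j,\dots,T+j)$ for $j=3,\dots,r$.

(b) Fix $i$. Each of the $r$ distinct integers in
$$A_i=\{0,\ a_i,\ T+3,\ \dots,\ T+r\}$$
is within $1/n$ of one of the numbers $g^1_i,\dots,g^k_i$. Since $1/n<1/2$, no number serves two integers. Hence $k\ge r$, and if $k=r$, then *every* $g^j_i$ is within $1/n$ of an element of $A_i$.

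Let $k=r$. Choose $j$ with $|\sum_ig^j_i-T|\le1/n$, and round each $g^j_i$ to $c_i\in A_i$. Then $|\sum_ic_i-T|\le(m+1)/n<1$, so $\sum_ic_i=T$. The $c_i$ are nonnegative, so none exceeds $T$. Thus $c_i\in\{0,a_i\}$ for all $i$, and $(a,T)$ is solvable. •

**Proof of Theorem 3.2** Let the hypotheses hold for $n\ge n_0$. Given $(a,T)$, put $n=\max(6m,n_0)$ and $k=k(n)$. For $2\le r\le n/2$ we have $3m+r\le n$, so (1) and (2) define a sample $S_r(a,T)$ in dimension $n$. By Theorem 4.1 and Lemma 5.1, some network in $\mathcal F^{k,\Phi}$ is consistent with $S_k(a,T)$ if and only if $(a,T)$ is solvable. This is a many-one reduction if $k(n)$ is computable in polynomial time.

Otherwise we first find $k$ with the consistency oracle. Keep the same $n$, and take the solvable instance with the single number $a_1=T=1$. By the same two results, $k$ is the largest $r\le n/2$ for which the oracle accepts the sample $S_r$ of this instance.

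Membership in NP for well-behaving $\Phi$ is Lemma 2.3. •

**Proof of Theorem 3.1** Delete the inputs on which $\phi_n$ does not depend, together with their hidden units. The networks compute the same functions as before, and the output unit now depends on all of its $d(n)$ inputs, where $2\le d(n)\le n/2$. Theorem 3.2 gives hardness, and Lemma 2.3 gives membership in NP for well-behaving $\Phi$. •

**Remark** Although the theorems do not require it, the large numbers of SUBSET SUM can be avoided. It is NP-complete to decide whether some 2-coloring splits all edges of a hypergraph $(\{1,\dots,m\},E)$ with edges of size two or three [4]. Take $n=\max(6m+2|E|,n_0)$ and replace (2) by the systems

- $\{\xi_i=0\}$ and $\{\xi_i=1\}$ for each vertex $i$;
- $\{\xi_1=j,\dots,\xi_m=j,\ \sum_i\xi_i=jm\}$ for $j=2,\dots,k-1$;
- $\{\sum_{i\in I}\xi_i=1\}$ for each edge $I$.

A coloring that splits all edges gives a cover, consisting of the indicator vectors of its two classes and $k-2$ constant vectors. Conversely, round $k$ nearly covering vectors as above. Each equation is then satisfied exactly by one of them, and in each coordinate they take each of the values $0,\dots,k-1$ once. For $j=k-1,\dots,2$ in turn, the vector with sum $jm$ must be constant. The remaining two are complementary 0/1 vectors. Only they can satisfy the edge equations, so they split every edge. The resulting sample has integer coordinates of magnitude $O(n^4)$.

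## 6 The approximation problem

**Proof of Theorem 3.3** Let $(\{1,\dots,m\},E)$ be a hypergraph as in Theorem 2.2. We work with points $(x,z)\in\mathbb R^m\times\mathbb R$. For an edge $I$, let the sample $H^I$ consist of

- the points $(te^i,\ \sigma(1-t))$ with label $(-1)^t$, for $i\in I$, $\sigma=\pm1$ and $t=0,\dots,k$;
- the origin with label $-1$;
- the centroid $(\frac14\sum_{i\in I}e^i,\ 0)$ with label $1$.

The points of the first kind lie on eight lines. Each line starts at one of $p^\pm=(0,\pm1)$ and reaches a point $v^i=(e^i,0)$ at $t=1$. Listing each point once, $H^I$ has $2+4+8(k-1)+2=8k$ examples. Let $H$ be the concatenation of the $H^I$, so that $|H|=8k|E|$.

*Claim 1. If a coloring $\tau:\{1,\dots,m\}\to\{1,2\}$ splits all edges, then some network with output unit PARITY is consistent with $H$.*

Define affine functions $\alpha_1,\alpha_2$ on $\mathbb R^m$ by
$$\alpha_1(0)=1,\qquad \alpha_2(0)=-1,\qquad \alpha_j(e^i)=\begin{cases}4&\text{if }\tau(i)=j,\\-1&\text{otherwise.}\end{cases}$$
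Let $R$ exceed $|\alpha_1|$ and $|\alpha_2|$ on the sample, and put
$$h_j=\alpha_j(x)+Rz\quad(j=1,2),\qquad h_j=j-\tfrac12-\sum_ix_i\quad(j=3,\dots,k).$$

At a point of the first kind with $t\ne1$, both $h_1$ and $h_2$ have the sign of $z$, and exactly $\max(t-2,0)$ of the other $h_j$ are negative. At all remaining points $z=0$ and $h_3,\dots,h_k$ are positive. There $h_1h_2<0$ at the origin and at each $v^i$, while $h_1,h_2\ge(4-3)/4>0$ at each centroid.

So at every example $h_1\cdots h_k$ is nonzero and has the sign of the label. PARITY is the product of its inputs up to a fixed sign, which we absorb by negating $h_1$ if necessary. This proves Claim 1.

*Claim 2. For every network $F$ with $k$ hidden units, there is a 2-coloring that splits each edge $I$ for which $F$ is consistent with $H^I$.*

We may assume that such an edge exists; let $I$ be any of them. The points with a given pattern form a convex set. The origin lies between $p^+$ and $p^-$ and has the opposite label, so $f(p^+)\ne f(p^-)$. Hence the set $N$ of common neighbours of these two patterns in the cube $\{-1,1\}^k$ has at most two elements. Assign different colors to the elements of $N$. Give vertex $i$ the color of $f(v^i)$ if $f(v^i)\in N$, and any color otherwise. This coloring does not depend on $I$.

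Along each of the eight lines of $H^I$ the label changes in all $k$ steps, while each of the $k$ units changes its value at most once. So exactly one unit changes in each step. Applied to the first step, this gives $f(v^i)\in N$ for all $i\in I$. These four patterns are not all equal, since otherwise the centroid would share their pattern and be classified as $-1$. Thus $I$ is split, which proves Claim 2.

Now choose $\delta>0$ with $\epsilon<(1/8-\delta)/(8k)$. In the first case of Theorem 2.2, Claim 1 shows that every solution of $\mathrm{APPROX}(\mathcal F^{k,\Phi},\epsilon)$ errs on at most a fraction $\epsilon$ of $H$. In the second case, Claim 2 shows that every network errs on at least $(1/8-\delta)|E|$ examples, which is more than a fraction $\epsilon$ of $H$. Counting the errors of a solution therefore distinguishes the two cases. •
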